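# On the location of every sample eigenvalue in the linear mixing model with correlated Gaussian noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the eigenvalues of the non-centered sample covariance matrix of $n$ pixels with $p$ spectral bands. Each pixel is a signal plus an independent Gaussian noise, i.i.d. across pixels. The signal, the positive definite noise covariance and the dimensions are arbitrary. We prove a deviation inequality with universal constants: the $i$-th largest eigenvalue is likely to lie within $\eta$ of its deterministic location once a smoothed count of the eigenvalues predicted in that window exceeds a large multiple of a power of $\log(2i)$. No regularity of the spectrum is needed, and the leading eigenvalues incur no logarithmic loss in the dimension. For a mixture of $k$ endmembers, we deduce an explicit formula for the $i$-th eigenvalue. Its relative error is of order $\sqrt{(i+k)/n}$ plus the relative sampling error of the second moments of the abundances, provided both are small. This extends the phase transition of Jeannin et al. from fixed $k$ and Toeplitz noise to $k=o(n)$ and general noise covariances. Their conjecture on the largest noise eigenvalue, for fixed $k$ and Toeplitz noise, also follows.**

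***Index Terms*—hyperspectral imaging, spiked models, eigenvalue rigidity, dimension-free bounds, random matrix theory**

## I. Introduction

The number of materials in a hyperspectral scene is commonly estimated by thresholding sample eigenvalues, which requires knowing where these eigenvalues lie and how much they fluctuate. In the linear mixing model, a pixel with $p$ bands is
$$\mathbf y=\mathbf A\mathbf s+\mathbf v,\tag{1}$$
where the $k$ columns of $\mathbf A$ are the endmembers, $\mathbf s$ contains the abundances, and $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$. Collecting $n$ pixels in $\mathbf Y=\mathbf A\mathbf S+\mathbf V$, the sample covariance matrix (SCM) is
$$\hat{\mathbf R}_n=n^{-1}\mathbf Y\mathbf Y^\top .$$

Jeannin, Bouchard, Vallet, Ginolhac and Giremus [1, Th. 1] obtained a phase transition of the type found in [2]–[4] for the largest eigenvalues of $\hat{\mathbf R}_n$. They assume that $p/n$ converges, $k$ is fixed, $\mathbf s$ is Dirichlet, and $\mathbf\Sigma$ is Toeplitz with a smooth positive spectral density. They give almost sure limits, and the rate $n^{-1/2}$ for supercritical spikes. They conjecture the rate $n^{-2/3}$ for the largest noise eigenvalue.

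Finer results are known under regularity conditions. Fluctuations of separated outliers in correlated noise are studied in [5], and rigidity without a signal is proved in [6]. The closest work is that of Hu, Hu and Bai [7], who allow a general signal and a general noise covariance. They prove rigidity up to a factor $n^\varepsilon$, and the Tracy–Widom law, at a regular rightmost edge. They require $p\asymp n$ and bounds on $\mathbf\Sigma$, $\mathbf\Sigma^{-1}$ and the normalized signal.

Without such conditions, the inequality of [8, Th. 2.2] applies. For $p\asymp n$, it locates the set of singular values of $n^{-1/2}\mathbf Y$ in Hausdorff distance, with error $\|\mathbf\Sigma\|^{1/2}n^{-1/4}\log^{3/4}n$. However, it does not locate an eigenvalue of given index, and its error is governed by the noisiest direction.

In this paper we locate every eigenvalue at its local scale, for every signal and every positive definite $\mathbf\Sigma$. This is done in section II. Section III specializes the result to model (1) and gives a finite-sample form of the phase transition. Section IV treats Toeplitz noise and the conjecture of [1]. As in [1], the noise is Gaussian. Unlike [5]–[7], we do not treat other noise distributions or identify limit laws.

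The proof uses the method of characteristics, developed for local laws and rigidity in [9]–[11] and applied to log-determinants in [12]. Measuring rigidity on a scale defined by the deterministic spectrum is also an existing idea, see [13]. Two further ingredients remove the usual assumptions. A positive, almost conserved, smoothed eigenvalue count bounds the noise along the flow, which replaces $\log n$ by $\log(2i)$. An averaging argument replaces the analysis of spectral edges.

## II. Spectrum of the SCM in arbitrary dimension

Throughout, $C$ is a universal constant that may change from line to line, and $\|\cdot\|_r$ is the Schatten norm.

***Assumption** 1: $\mathbf Y=\mathbf M+\mathbf V$, where the $n$ columns of $\mathbf V$ are i.i.d. $\mathcal N_{\mathbb R^p}(\mathbf 0,\mathbf\Sigma)$, $\mathbf\Sigma$ is positive definite, and $\mathbf M$ is a real matrix independent of $\mathbf V$.*

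In this section we condition on $\mathbf M$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $n^{-1}\mathbf Y^\top\mathbf Y$, so that $\hat\lambda_i=\lambda_i(\hat{\mathbf R}_n)$ for $i\le\min(p,n)$. Let $E_1,E_2$ be the projections on the first $p$ and last $n$ coordinates of $\mathbb R^{p+n}$, and set
$$D=\begin{pmatrix}-n\mathbf\Sigma^{-1}&\mathbf\Sigma^{-1/2}\mathbf M\\ \mathbf M^\top\mathbf\Sigma^{-1/2}&0\end{pmatrix}.$$

We use the deterministic equivalent of [14], in the form given in [7, Prop. 3.1], after rescaling the first block. For $\operatorname{Im}z>0$, the system
$$m_j=\operatorname{tr}E_j\big(D-m_2E_1-(z+m_1)E_2\big)^{-1},\qquad j=1,2,\tag{2}$$
has a solution of the form
$$m_2(z)=n\int\frac{d\mu_n(\lambda)}{\lambda-z},\qquad m_1(z)=-\frac{\operatorname{tr}\mathbf\Sigma}{n}+\int\frac{d\tilde\mu_n(\lambda)}{\lambda-z}.$$
Here $\mu_n,\tilde\mu_n$ are finite positive measures with compact support in $[0,\infty)$, and $\mu_n$ is a probability measure with $\mu_n(\{0\})=(1-p/n)^+$. The boundedness hypotheses of [7] are vacuous for this fixed-$n$ statement.

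If $\mathbf M=\mathbf 0$ and $\mathbf\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, then $w=-n/m_2$ solves the Marchenko–Pastur equation
$$z=\phi_n(w):=w\Big(1+\frac1n\sum_j\frac{\sigma_j}{w-\sigma_j}\Big).\tag{3}$$
The right edge of $\mu_n$ is then $\min_{w>\sigma_1}\phi_n(w)$ [15].

Define the counting functions and the quantiles
$$\hat N(x)=\#\{j:\hat\lambda_j>x\},\quad N(x)=n\mu_n((x,\infty)),\quad q(\theta)=\inf\{x:N(x)\le\theta\}.$$
The smoothed number of eigenvalues predicted within distance $y$ of $x$ is
$$\ell(x+\mathrm iy)=n\int\frac{y^2\,d\mu_n(\lambda)}{(\lambda-x)^2+y^2}=y\operatorname{Im}m_2(x+\mathrm iy).$$

***Theorem** 1: Under Assumption 1, let $1\le i\le n$ and $q=q(\theta)$ with $\theta\in[i-\frac34,i-\frac14]$. For every $\eta>0$,*
$$\mathbb P\big(|\hat\lambda_i-q|>\eta\big)\le C\,i\,\exp\big(-\ell(q+\mathrm i\eta)^{1/40}\big).\tag{4}$$
*In particular, for $i\le\min(p,n)$ and $0<\varepsilon\le1$,*
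$$\mathbb P\big(|\lambda_i(\hat{\mathbf R}_n)/q-1|>\varepsilon\big)\le C\,i\,\exp\Big(-\big[(n-i+1)\varepsilon^2/8\big]^{1/40}\Big).\tag{5}$$

***Remark** 1:* For fixed $i$, (5) gives a relative error $\mathcal O_{\mathbb P}(n^{-1/2})$ uniformly in $p$, $\mathbf M$ and $\mathbf\Sigma$. Where eigenvalues accumulate, (4) is stronger. If $\mu_n([q-\eta,q+\eta])\gtrsim\eta^a$ at the relevant scales, the error is $\mathcal O_{\mathbb P}\big((n^{-1}\log^{40}2i)^{1/a}\big)$. The values $a=1,\frac32,\frac43$ give the usual scales of the bulk, of an edge and of a cusp. We have not optimized the exponent $40$.

The proof rests on three lemmas.

### A. A flow from the deterministic equivalent to the SCM

Fix $z=x+\mathrm iy$ with $y>0$, and put $\omega_1=m_2$, $\omega_2=z+m_1$. Let $W_t$ be symmetric with zero diagonal blocks, its $p\times n$ block consisting of independent standard Brownian motions. We realize $\mathbf\Sigma^{-1/2}\mathbf V$ as this block at time $1$. Set
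$$Z_t=tzE_2+(1-t)(\omega_1E_1+\omega_2E_2),\qquad G_t=(D+W_t-Z_t)^{-1}.$$
By the Schur complement formula, $G_1$ exists and its lower block is $(n^{-1}\mathbf Y^\top\mathbf Y-z)^{-1}$.

For $t<1$, write $P=\operatorname{Im}Z_t=y_1E_1+y_2E_2>0$, and define
$$X=P^{-1/2}(D+W_t-\operatorname{Re}Z_t)P^{-1/2},\qquad Q=(X-\mathrm i)^{-1}=P^{1/2}G_tP^{1/2}.$$
The matrix $X$ is real symmetric, so $Q=Q^\top$, $\|Q\|\le1$ and $\operatorname{Im}Q=QQ^*$. We follow the quantities
$$u_j=y_j(\operatorname{tr}E_jG_t-m_j),\qquad K_t=\operatorname{tr}F(X),\qquad F(a)=\frac\pi2+\arctan a+\frac a{1+a^2},$$
and write $|u|=|u_1|+|u_2|$. By (2), $u=0$ at $t=0$.

Since $F'(a)=2(1+a^2)^{-2}$, the function $F$ increases from $0$ to $\pi$ and satisfies $(1+a^2)^{-3/2}\le CF(a)$. Also $\arg(a-\mathrm i)=\arctan a-\pi/2$. Hence, for a continuous branch of the logarithm,
$$\|Q\|_3^3\le CK_t,\qquad K_t=\operatorname{Im}\log\det G_t^{-1}+\operatorname{Re}\operatorname{tr}Q+\text{const}.\tag{6}$$

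***Lemma** 1: We have $K_0=n\int F(\frac{\lambda-x}y)\,d\mu_n(\lambda)$. As $t\uparrow1$,*
$$K_t\to\sum_jF\Big(\frac{\hat\lambda_j-x}y\Big),\qquad u_2\to y\Big(\sum_j\frac1{\hat\lambda_j-z}-m_2\Big).$$

*Proof:* By (6), $K_0=\operatorname{Im}(\log\det G_0^{-1}+m_1m_2)+y\operatorname{Re}m_2+\text{const}$. By (2), the $z$-derivative of the expression in parentheses is $-m_2$, which is also that of $n\int\log(\lambda-z)d\mu_n$. The two sides of the first claim therefore differ by a constant. As $x\to+\infty$, we have $m_2\to0$ while $m_1$ stays bounded, so all eigenvalues of $X$ at $t=0$ tend to $-\infty$. Both sides tend to zero, and the constant vanishes.

As $t\uparrow1$, $Q\to yE_2G_1E_2$. This gives the limit of $u_2$, and shows that $n$ eigenvalues of $X$ converge to the numbers $(\hat\lambda_j-x)/y$. The upper block of $X$ tends to $-\infty$, so the other $p$ eigenvalues do too, by interlacing. ∎

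Put $\ell=\ell(z)$ and $\ell_j=y_j\operatorname{Im}m_j$, and use the time $s=-\log(1-t)\in[0,\infty)$. Then
$$\ell_1=e^{-s}\operatorname{Im}m_1\operatorname{Im}m_2,\qquad \ell_2=\ell+\ell_1,\qquad \frac{dt}{y_1y_2}=\frac{ds}{\ell_2}.$$
From now on, $L$ is a number larger than a suitable universal constant.

***Lemma** 2: Suppose $\ell\ge L^4$ and $K_0\le e^L$, and fix $\delta\in[e^{-L},1]$. Let $\mathcal E(z)=\sup_{t<1}(|u|+|K_t-K_0|)$. Outside an event of probability $Ce^{-L}$:*

*(a) $\mathcal E(z)\le CL^{3/2}$;*

*(b) if $\|Q\|_3^3\le\delta\ell_2$ for all $t<1$, then $\mathcal E(z)\le CL^{3/2}\sqrt\delta$.*

*Proof:* *Step 1: equations.* Let $f_{jl}=\operatorname{tr}E_jQE_lQ$ and $h_j=\|E_jQ\|_2^2$. Since $\operatorname{Im}Q=QQ^*$ and $|f_{jl}|\le\|E_jQE_l\|_2^2$,
$$|f_{j1}|+|f_{j2}|\le h_j=\ell_j+\operatorname{Im}u_j.\tag{7}$$
For a symmetric matrix $B$, put $B^o=E_1BE_2+E_2BE_1$. Then
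$$dW\,B\,dW=(E_1\operatorname{tr}E_2B+E_2\operatorname{tr}E_1B+B^o)\,dt.$$
As $dZ_t=-(m_2E_1+m_1E_2)dt$, Itô's formula gives
$$dG=-G\,dW\,G+G\Big(\frac{u_2}{y_2}E_1+\frac{u_1}{y_1}E_2+G^o\Big)G\,dt,$$
$$d\log\det G^{-1}=\operatorname{tr}(G\,dW)+\Big(m_1m_2-\frac{u_1u_2+f_{12}}{y_1y_2}\Big)dt.$$

Let $v=K_t-K_0-\operatorname{Re}(u_1+u_2)$. The $t$-derivative of $\operatorname{Re}(y_1m_1+y_2m_2)$ is $-\operatorname{Im}(m_1m_2)$, so the term $m_1m_2$ cancels in (6). We obtain
$$\begin{aligned}
du_1&=\ell_2^{-1}\big[(f_{12}-\ell_2)u_1+f_{11}u_2\big]ds+d\mathcal M_1,\\
du_2&=\ell_2^{-1}\big[f_{22}u_1+(f_{12}-\ell_1)u_2\big]ds+d\mathcal M_2,\\
dv&=-\ell_2^{-1}\operatorname{Im}(u_1u_2)\,ds+d\mathcal M_3,
\end{aligned}\tag{8}$$
where, for $j=1,2$,
$$d\mathcal M_j=-\frac{\operatorname{tr}(QE_jQ\,dW)}{\sqrt{y_1y_2}}+\operatorname{tr}(QE_jQQ^o)\frac{ds}{\ell_2},\qquad d\mathcal M_3=\frac{\operatorname{tr}(QQ^*dW)}{\sqrt{y_1y_2}}-\operatorname{Im}f_{12}\frac{ds}{\ell_2}.$$

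In the time $s$, the absolute drift and the quadratic variation rate of each $\mathcal M_j$ are at most $4\varrho$, where
$$\varrho=\min(h_1,\|Q\|_3^3)/\ell_2.$$
Indeed, $\|E_1QE_jQE_2\|_2^2$ and $\|E_1QQ^*E_2\|_2^2$ are bounded both by $h_1$ and by $\|Q\|_4^4\le\|Q\|_3^3$. For the drifts, Cauchy–Schwarz gives the bound in $h_1$. Hölder's inequality gives the bound in $\|Q\|_3^3$, using $\operatorname{Im}f_{12}=2\operatorname{tr}(E_1\operatorname{Re}Q\,E_2QQ^*)$.

*Step 2: the noise acts during a time of order $L$.* Let $s_0$ be the first time at which $\ell_1\le\ell$. It is deterministic. Let $\tau$ be the first time at which either $|u|+|v|\ge L^2$, or
$$s\ge s_0\quad\text{and}\quad h_1\ge2\ell e^{L-(s-s_0)/2}.\tag{9}$$
Up to $\tau$, we have $h_j\le2\ell_2$ and $K\le2e^L$. By (7) and (8), the drift of $h_1$ is at most
$$-h_1+h_1(L^2+4)/\ell\le-h_1/2.$$
So $e^{(s-s_0)/2}h_1$, started at $s_0$ and stopped at $\tau$, is a nonnegative supermartingale with initial value at most $2\ell$. The probability that (9) causes the stopping is therefore at most $e^{-L}$.

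For $s<s_0$ we use (6) and $\ell_2\ge\ell e^{s_0-s}$. For $s\ge s_0$ we use the definition of $\tau$. Together they give
$$\varrho\le C\min(1,e^{L-|s-s_0|/2})\ \text{ on }[0,\tau],\qquad \int_{s_0\wedge\tau}^{\tau}\frac{h_1}{\ell_2}\,ds\le CL.\tag{10}$$

For integers $r\ge0$, let $\Omega_r$ be the largest oscillation on $[r,r+1]$ of the three processes $\mathcal M_j$ stopped at $\tau$, and put $\Omega=\sum_r\Omega_r$. A real continuous local martingale $\mathcal Y$ starting at zero satisfies
$$\mathbb P\big(\sup|\mathcal Y|\ge\sqrt{2ab},\ \langle\mathcal Y\rangle\le b\big)\le2e^{-a}.$$
Apply this to real and imaginary parts on each interval, with
$$a=L+|r-s_0|,\qquad b=C\min(\delta',e^{L-|r-s_0|/2}),\qquad\delta'\in\{1,\delta\}.$$
The failure probabilities sum to at most $Ce^{-L}$. If the bound $b$ holds for the variation and the drift, then $\Omega_r\le C\sqrt{ab}$. There are at most $CL$ intervals with $|r-s_0|\le4L$, and the others contribute at most $C\sqrt Le^{-L/2}$ in total. Hence $\Omega\le CL^{3/2}$, and $\Omega\le CL^{3/2}\sqrt\delta$ under the hypothesis of (b).

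*Step 3: stability.* On $[r,r+1]\cap[0,\tau]$, the functions $w_j=u_j-\mathcal M_j+\mathcal M_j(r)$ are $C^1$ and differ from $u_j$ by at most $\Omega_r$. The coefficients in (8) are bounded. By (7), for almost every $s$,
$$(|w_1|+|w_2|)'\le\frac{(h_2-\ell_2)|w_1|+(h_1-\ell_1)|w_2|}{\ell_2}+C\Omega_r\le\frac{2|u_1u_2|}{\ell_2}+C\Omega_r,$$
$$|w_1|'\le-|u_1|+\frac{h_1|u|}{\ell_2}+C\Omega_r.$$
Let $u^*=\sup_{s\le\tau}|u|\le L^2$ and $J=\int_0^\tau|u_1u_2|\ell_2^{-1}ds$. Integrating, summing over $r$ and using (10), we get
$$u^*\le2J+C\Omega,\qquad\int_{s_0\wedge\tau}^\tau|u_1|\,ds\le C(Lu^*+\Omega).$$
Since $\int_0^{s_0}\ell_2^{-1}ds\le1/\ell$, it follows that
$$J\le CL^2\ell^{-1}(Lu^*+\Omega)\le C(u^*+\Omega)/L.$$
Thus $u^*+J\le C\Omega$, and $|v|\le J+\Omega\le C\Omega$. As $CL^{3/2}<L^2$, we have $\tau=\infty$ outside an event of probability $Ce^{-L}$. Both claims follow. ∎

### B. From smoothed counts to eigenvalue counts

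Let $\varsigma_1=n\mu_n$ and $\varsigma_2=\tilde\mu_n$ be the measures representing $\omega_1$ and $\omega_2$. Define
$$\Phi(z)=n\int\frac{y^4\,d\mu_n}{|\lambda-z|^4},\qquad\xi_j=\frac{y\,\partial_z\omega_j}{\operatorname{Im}\omega_j},\qquad\epsilon_j=1-\operatorname{Re}\xi_j=\frac{2y^3}{\operatorname{Im}\omega_j}\int\frac{d\varsigma_j}{|\lambda-z|^4}.$$
Note that $|\xi_j|\le1$ and $\epsilon_1=2\Phi/\ell$.

***Lemma** 3: Let $z'=x+2\mathrm iy$. Suppose $\ell(z)\ge L^9$ and $K_0(z),K_0(z')\le e^L$. With probability at least $1-Ce^{-L}$,*
$$|\hat N(x)-N(x)|\le C\Phi(z)+CL^{3/2}.$$
*If also $\epsilon_1(z)+\epsilon_2(z)\le L^{-14}$, then $L^{3/2}$ can be replaced by $L^{-1/4}$.*

*Proof:* Let $\kappa(a)=(1+a^2)^{-1}-(4+a^2)^{-1}$, which is comparable to $(1+a^2)^{-2}$. Expansion at $\pm\infty$ gives
$$\big|F(a)+\tfrac29a\kappa(a)-\pi\mathbf 1_{a>0}\big|\le C\kappa(a).$$
Both $\kappa$ and $a\kappa$ are linear combinations of real and imaginary parts of $(a-\mathrm i)^{-1}$ and $(a-2\mathrm i)^{-1}$. Taking $a=(\lambda-x)/y$ and using Lemma 1, we find
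$$|\hat N(x)-N(x)|\le C\big(\Phi(z)+\mathcal E(z)+\mathcal E(z')\big).\tag{11}$$
Since $\ell(z')\ge\ell(z)$, Lemma 2(a) applies at both points and proves the first claim.

For the second claim, Cauchy–Schwarz gives
$$|\omega_j(z')-\omega_j(z)-\mathrm i\operatorname{Im}\omega_j(z)|=3y^2\Big|\int\frac{d\varsigma_j}{|\lambda-z|^2(\lambda-z')}\Big|\le3\sqrt{\epsilon_j}\,\operatorname{Im}\omega_j(z).$$
Let primes denote quantities at $z'$. For all $t<1$, it follows that $Z_t'=\operatorname{Re}Z_t+(2\mathrm i+\mathcal O(L^{-7}))P$, with an error that is scalar on each block. Hence $\ell'/\ell$ and $\ell_2'/\ell_2$ equal $4+\mathcal O(L^{-7})$. Moreover, the singular values of $Q'$ are those of $2(X-2\mathrm i)^{-1}$ up to factors $1+\mathcal O(L^{-7})$.

On the events of Lemma 2, (7) gives $\|Q\|_2^2=2\ell_2-\ell+\mathcal O(L^2)$, and likewise at $z'$. Therefore
$$\operatorname{tr}\kappa(X)=\|Q\|_2^2-\tfrac14\big(1+\mathcal O(L^{-7})\big)\|Q'\|_2^2\le CL^{-7}\ell_2 .$$
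Consequently $\|Q\|_3^3\le\|Q\|_2\|Q\|_4^2\le CL^{-7/2}\ell_2$. The comparison of singular values gives the same bound for $Q'$. Apply Lemma 2(b) with $\delta=CL^{-7/2}$ at both points, and use (11). ∎

### C. Proof of Theorem 1

We first relate $\epsilon_2$ to $\epsilon_1$. Differentiating (2) for $j=2$ gives, at $t=0$,
$$h_2\xi_1=f_{12}\xi_1+f_{22}\xi_2,\qquad h_2=y_1y_2=\|E_1QE_2\|_2^2+\|E_2QE_2\|_2^2.$$
The last norm is nonzero because $\operatorname{Im}\operatorname{tr}E_2Q>0$. The triangle inequality then yields $|\xi_2|\ge|\xi_1|$. Thus the function $U=\log(\operatorname{Im}\omega_2/y)$ satisfies
$$y\,\partial_yU=-\epsilon_2,\qquad y|\partial_xU|\le1,\qquad y^2(\partial_x^2+\partial_y^2)U=1-|\xi_2|^2\le2\epsilon_1.\tag{12}$$

Define $L$ by $\ell(q+\mathrm i\eta)=L^{40}$. We may assume that $L$ is large and $i\le e^L/4$, since (4) is otherwise trivial. We have $n\mu_n([q-\eta,q+\eta])\le2L^{40}$. For $|x-q|\le\eta$ and $0<y\le\eta$,
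$$C^{-1}L^{40}(y/\eta)^2\le\ell(z)\le CL^{40},\qquad K_0(z)\le\pi N(x)+C\ell(z)\le e^L.\tag{13}$$
So Lemma 3 applies at height $y_0=\eta L^{-15}$ for each such $x$. It remains to choose a good deterministic $x$.

Put $x_j=q+j\eta/123$ and $b_j=1+n\mu_n((q,x_j])$ for $0\le j\le123$. Since $b_0=1$ and $b_{123}<L^{41}$, some $j\le120$ satisfies $b_{j+3}\le Lb_j$. Let $\chi$ be a smooth probability density supported in $[x_{j+1},x_{j+2}]$, with $\sup\chi+\int|\chi'|\le C/\eta$. A bar denotes the average over $x$ against $\chi$. Separating the mass in $(x_j,x_{j+3}]$ from the rest, we obtain
$$\bar\Phi(y)\le CLb_j\,\frac y\eta+CL^{40}\Big(\frac y\eta\Big)^4,\qquad 0<y\le\eta.\tag{14}$$

*Case $b_j\ge L^3$.* Choose $x\in[x_{j+1},x_{j+2}]$ with $\Phi(x+\mathrm iy_0)\le\bar\Phi(y_0)\le CL^{-14}b_j$. By Lemma 3, with probability at least $1-Ce^{-L}$,
$$\hat N(x)\le N(q)-(b_j-1)+CL^{-14}b_j+CL^{3/2}\le N(q).$$

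*Case $b_j<L^3$.* By (13) and (14),
$$\bar\Phi(y_0)\le CL^{-11},\qquad\bar\epsilon_1(y)\le C\big(L^{-36}\eta/y+y^2/\eta^2\big).$$
Averaging (12) and integrating by parts in $x$ gives $\bar U''(y)\le2\bar\epsilon_1(y)/y^2+C/(y\eta)$. Therefore
$$\bar\epsilon_2(y_0)=-y_0\bar U'(y_0)\le\frac{2y_0}\eta+y_0\int_{y_0}^\eta\Big(\frac{2\bar\epsilon_1(y)}{y^2}+\frac C{y\eta}\Big)dy\le CL^{-15}\log L.$$
Hence some $x\in[x_{j+1},x_{j+2}]$ satisfies $L^{-4}\Phi+\epsilon_1+\epsilon_2\le L^{-14}$ at $x+\mathrm iy_0$. The second part of Lemma 3 gives $\hat N(x)\le N(q)+CL^{-1/4}$ with probability at least $1-Ce^{-L}$.

In both cases, $\hat N(q+\eta)\le\theta+\frac15<i$, that is, $\hat\lambda_i\le q+\eta$.

For the lower bound, take $x_j=q-j\eta/123$ and $b_j=1+n\mu_n([x_j,q))$. Since $n\mu_n([q,\infty))\ge\theta$, we have $N(x)\ge\theta+b_j-1$ for $x<x_j$. The same two cases give $\hat N(q-\eta)\ge\theta-\frac15>i-1$. This proves (4).

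Finally, if $i\le\min(p,n)$, then $q>0$ and $n\mu_n([0,q])\ge(n-i+1)/4$. Thus $\ell(q+\mathrm i\varepsilon q)\ge(n-i+1)\varepsilon^2/8$, which gives (5). ∎

## III. The special case of a mixture of $k$ endmembers

We now take $\mathbf M=\mathbf A\mathbf S$, where $\mathbf A$ is a deterministic $p\times k$ matrix and $\mathbf S$ is independent of $\mathbf V$. Fix a positive definite $k\times k$ matrix $\mathbf\Xi$, typically $\mathbb E[\mathbf s\mathbf s^\top]$, and set
$$\Delta_n=\big\|n^{-1}\mathbf\Xi^{-1/2}\mathbf S\mathbf S^\top\mathbf\Xi^{-1/2}-\mathbf I\big\|.$$
Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\mathbf R=\mathbf A\mathbf\Xi\mathbf A^\top+\mathbf\Sigma$, and define
$$\psi_i=\inf_{w>\gamma_i}\ w\Big(1+\frac1n\sum_{j>i}\frac{\gamma_j}{w-\gamma_j}\Big).\tag{15}$$

***Theorem** 2: There is a universal $c_0>0$ such that, under Assumption 1, if $i\le p$ and $\sqrt{(i+k)/n}\le\varepsilon\le c_0$, then*
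$$\mathbb P\Big(\Delta_n\le c_0,\ \Big|\frac{\lambda_i(\hat{\mathbf R}_n)}{\psi_i}-1\Big|>C(\varepsilon+\Delta_n)\Big)\le Ce^{-c_0(n\varepsilon^2)^{1/40}}.$$

*Proof:* Let $\mathbf Y'$ have $n$ i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$ columns, and let $\lambda_i'=\lambda_i(n^{-1}\mathbf Y'\mathbf Y'^\top)$. We first show that $|\lambda_i'/\psi_i-1|\le C\varepsilon$, working in an eigenbasis of $\mathbf R$. Since $i\le n\varepsilon^2$, the factor $i$ in (5) is absorbed in the stated probability.

*Upper bound.* Delete the first $i-1$ rows of $\mathbf Y'$. Interlacing, (5) and the edge formula after (3) give
$$\lambda_i'\le(1+\varepsilon)\min_{w>\gamma_i}w\Big(1+\frac1n\sum_{j\ge i}\frac{\gamma_j}{w-\gamma_j}\Big)\le(1+\varepsilon)(1+n^{-1/2})^2\psi_i.$$
The last step replaces $w$ by $(1+n^{-1/2})w$.

*Lower bound.* Consider the model with no signal, $n'=\lfloor n/i\rfloor$ samples and population eigenvalues $\gamma_i,\gamma_{2i},\dots,\gamma_{i\lfloor p/i\rfloor}$. Let $q'$ be its quantile function. The edge formula shows that $q'(0+)\ge\psi_i$.

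Its $r$-fold replica has $rn'$ samples and each population eigenvalue repeated $r$ times. By (3), its quantiles are $q'(\theta/r)$. Apply (5) to the replica at the indices $1$ and $r$, with accuracy $\varepsilon_r=Cr^{-1/4}n'^{-1/2}$. For large $C$, each failure probability is below $\frac12$, and $\varepsilon_r<\frac14$ if $c_0$ is small. Two admissible quantiles are then close to the same eigenvalue with positive probability, so
$$q'\big(\tfrac1{2r}\big)\ge(1-2\varepsilon_r)\,q'\big(\tfrac1{4r}\big),\qquad q'\big(1-\tfrac1{4r}\big)\ge(1-2\varepsilon_r)\,q'\big(1-\tfrac1{2r}\big).$$
Chaining over $r=1,2,4,\dots$ gives $q'(\theta)\ge(1-Cn'^{-1/2})\psi_i$ for all $0<\theta<1$.

The $i$-fold replica is obtained from $\mathbf Y'$ by deleting rows and columns and shrinking rows, which can only decrease singular values. One more application of (5) gives
$$\lambda_i'\ge\frac{in'}n(1-\varepsilon)\,q'\big(1-\tfrac1{2i}\big)\ge(1-C\varepsilon)\psi_i.$$

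*Coupling.* We may assume $\mathbf\Xi=\mathbf I$, and condition on $\mathbf S$ with $\Delta_n\le c_0$. Let $\mathbf H$ be an independent $k\times n$ standard Gaussian matrix, and put
$$\mathbf S'=(\mathbf H\mathbf H^\top)^{1/2}(\mathbf S\mathbf S^\top)^{-1/2}\mathbf S,\qquad\mathbf Y'=\mathbf A\mathbf S'+\mathbf V.$$
As $\mathbf V$ is invariant under right rotations, $\mathbf Y'\mathbf Y'^\top$ has the Wishart law considered above. With probability at least $1-2e^{-n\varepsilon^2/2}$, the singular values of $\mathbf H$ are within $\sqrt k+\varepsilon\sqrt n$ of $\sqrt n$ [16, Th. II.13]. Then, for all $\mathbf b\in\mathbb R^p$,
$$\|(\mathbf Y-\mathbf Y')^\top\mathbf b\|\le(\Delta_n+2\varepsilon)\sqrt n\,\|\mathbf R^{1/2}\mathbf b\|.\tag{16}$$

We next use Gordon's inequality [17]. If $T$ is a set of unit vectors with Gaussian width $g(T)$, and $\mathbf G$ is standard Gaussian with $n$ rows, then $\inf_{\mathbf x\in T}\|\mathbf G\mathbf x\|\ge\sqrt{n-1}-g(T)-a$ with probability at least $1-e^{-a^2/2}$.

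Take for $T$ the unit vectors $\mathbf R^{1/2}\mathbf b$ with $\|\mathbf b\|\le1/(4\sqrt{\psi_i})$. By (15), $\sum_{j>i}\gamma_j\le n\psi_i$. Separating the first $i$ coordinates gives $g(T)\le\sqrt i+\sqrt n/4$. With $a=\sqrt n/4$ and $c_0$ small, we obtain, with probability at least $1-e^{-n/32}$,
$$\sqrt n\,\|\mathbf R^{1/2}\mathbf b\|\le4\|\mathbf Y'^\top\mathbf b\|+4\sqrt{n\psi_i}\,\|\mathbf b\|\quad\text{for all }\mathbf b.$$
For directions outside $T$, the second term suffices. Combining this with (16) and the Courant–Fischer formula gives
$$\big|\hat\lambda_i^{1/2}-\lambda_i'^{\,1/2}\big|\le4(\Delta_n+2\varepsilon)\big(\lambda_i'^{\,1/2}+\psi_i^{1/2}\big),$$
which proves the theorem. ∎

***Remark** 2:* Both terms of $\sqrt{(i+k)/n}$ are needed. If $\mathbf A=\mathbf 0$ and $\mathbf\Sigma=\mathbf I_i$, then $\psi_i=1$, while $\hat\lambda_i$ is asymptotic to $(1-\sqrt{i/n})^2$ when $i/n$ has a limit in $(0,1)$. If $\mathbf A=\mathbf\Xi=\mathbf I_k$, $\mathbf S\mathbf S^\top=n\mathbf I$ and $\mathbf\Sigma\to\mathbf 0$, then $\hat\lambda_1\to1$ while $\psi_1\to(1+\sqrt{(k-1)/n})^2$.

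The phase transition follows by passing to the limit in (15).

***Proposition** 1: Under Assumption 1, suppose that $p/n\to c\in(0,\infty)$, that the empirical eigenvalue distribution of $\mathbf\Sigma$ converges weakly to $\nu$, that $i+k=o(n)$, and that $\gamma_i\to\gamma\in(0,\infty)$. If $\Delta_n\to0$ almost surely (resp. in probability), then, in the same sense,*
$$\lambda_i(\hat{\mathbf R}_n)\to\inf_{w>\gamma}\phi(w),\qquad\phi(w)=w\Big(1+c\int\frac{\lambda\,d\nu(\lambda)}{w-\lambda}\Big).$$

*Proof:* By interlacing, the empirical distribution of $(\gamma_j)_{j>i}$ tends to $\nu$, which is thus supported in $[0,\gamma]$. Let $\varphi_n$ be the function minimized in (15). For each $\delta>0$, $\varphi_n/\phi\to1$ uniformly on $[\gamma+\delta,\infty)$. Moreover, $\varphi_n(w)\ge\varphi_n((1+\delta)w)/(1+\delta)$ for $w>\gamma_i$. Hence $\psi_i\to\inf_{w>\gamma}\phi(w)$. Apply Theorem 2 with fixed $\varepsilon$ and the Borel–Cantelli lemma, then let $\varepsilon\downarrow0$. ∎

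In the setting of [1], let $\mathsf s_+$ be the maximum of the noise spectral density. The function $\phi$ is convex on $(\mathsf s_+,\infty)$, with minimum $\mathsf x_+$ at a point $\mathsf w_+$. The limit in Proposition 1 is $\phi(\gamma)$ if $\gamma>\mathsf w_+$ and $\mathsf x_+$ otherwise, which is the transition of [1, Th. 1]. This includes $i=k+1$, for which $\gamma=\mathsf s_+$.

For i.i.d. Dirichlet abundances with fixed parameters, $\Delta_n\to0$ almost surely and $\Delta_n=\mathcal O_{\mathbb P}(n^{-1/2})$. For fixed $i$, Theorem 2 then gives
$$\lambda_i(\hat{\mathbf R}_n)=\psi_i\big(1+\mathcal O_{\mathbb P}(n^{-1/2})\big),$$
whether the spike is subcritical, critical, supercritical, multiple or unbounded. The centering is at the finite-$n$ value, since centering at the limit would also require convergence rates for $p/n$ and $\gamma_i$.

## IV. The special case of Toeplitz noise

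We finally illustrate that (4) reaches the edge scale with no logarithmic loss.

***Assumption** 2: $k$ is fixed, $p/n=c+\mathcal O(n^{-1})$ with $c>0$, and $\mathbf\Sigma=(\rho_{j-l})_{j,l}$ for a fixed nonzero covariance sequence with $\sum_l|l||\rho_l|<\infty$.*

The spectral density $\mathsf s$ is then Lipschitz, and $\nu$ is the image under $\mathsf s$ of the Lebesgue measure on $[0,1]$. The strictly convex function $\phi$ diverges at both ends of $(\mathsf s_+,\infty)$, so $\mathsf w_+$ and $\mathsf x_+$ are well defined.

***Proposition** 2: Under Assumptions 1 and 2, for any signal of rank at most $k$ and any fixed $i>k$,*
$$\lambda_i(\hat{\mathbf R}_n)=\mathsf x_++\mathcal O_{\mathbb P}(n^{-2/3}).$$

*Proof:* Constants may here depend on $c$ and $\mathsf s$. By interlacing, $\lambda_i(\hat{\mathbf R}_n)$ lies between the eigenvalues of index $i+k$ and $1$ of $n^{-1}\mathbf V\mathbf V^\top$. It suffices to treat $\mathbf M=\mathbf 0$ and any fixed $i\ge1$.

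The matrix $\mathbf\Sigma$ is within $\sum_l|l||\rho_l|$, in trace norm, of the circulant matrix with eigenvalues $\mathsf s(j/p)$. Hence $\phi_n=\phi+\mathcal O(n^{-1})$ locally uniformly on $(\mathsf s_+,\infty)$. By convexity, the minimizer $w_n$ of $\phi_n$ tends to $\mathsf w_+$, and the edge $x_n=\phi_n(w_n)$ equals $\mathsf x_++\mathcal O(n^{-1})$.

Put $d_j=w_n-\sigma_j\asymp1$ and $\pi_j=\sigma_j^2/(nd_j^2)$. Since $\phi_n'(w_n)=0$, the $\pi_j$ sum to one. At $z=x_n+\mathrm i\eta$, write the solution of (3) as $w_n+\zeta$, with $\operatorname{Im}\zeta>0$. Then
$$\mathrm i\eta=\sum_j\pi_j\frac{\zeta^2}{d_j+\zeta}.$$
Each term has argument between $\arg\zeta$ and $2\arg\zeta$, so $\arg\zeta\in(\pi/4,\pi/2)$. For $\eta\le1$, this gives $|\zeta|^2\asymp\eta$ and
$$\ell(x_n+\mathrm i\eta)=\frac{n\eta\operatorname{Im}\zeta}{|w_n+\zeta|^2}\asymp n\eta^{3/2}.$$
On the other hand, for $B\ge1$,
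$$\ell(x_n+\mathrm i\eta)\le n\mu_n([x_n-B\eta,x_n])+2B^{-2}\ell(x_n+\mathrm iB\eta).$$
For a large constant $B$ and $\eta\le1/B$, we get $\mu_n([x_n-B\eta,x_n])\gtrsim\eta^{3/2}$. Thus $q=q(i-\frac12)$ equals $x_n+\mathcal O(n^{-2/3})$. It follows that $\ell(q+\mathrm itn^{-2/3})\gtrsim t^{3/2}$ for large fixed $t$ and large $n$. The claim now follows from (4). ∎

***Remark** 3:* The case $i=k+1$ is Conjecture 1 of [1], without its condition that all spikes be supercritical. This particular consequence could also be obtained by combining interlacing with the edge universality in [6], because the Toeplitz edge is regular. Theorems 1 and 2 require no such regularity.
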